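# Distributed Functional Compression of ReLU Networks over Wireless Channels at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor networks increasingly evaluate a neural network whose input is split among the sensors. The Gaussian multiple access channel (GMAC) adds signals for free, but a neural network is far from being a sum. We ask how much superposition can save for such targets. We count channel uses at high signal-to-noise ratio (SNR), with arbitrary encoders, no feedback, a source with positive density, and an accuracy requirement that may fail with vanishing probability.

If $N$ sensors observe $M$ real numbers each, every ReLU network with $L$ outputs costs at most $(N-1)M+O(\sqrt{NLM}+NL)$ uses of the GMAC, whatever its depth, width and weights. Almost every sufficiently wide one-hidden-layer network on $\mathbb R^{NM}$ needs at least $(N-1)M$ uses, and exactly $NM$ over orthogonal channels. For two sensors and $L\le M$, the worst-case GMAC cost is $M+\Theta(\sqrt{LM})$.

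Overlapping views allow polynomial savings. For a fixed number of outputs and of input blocks of size $M$, the worst-case cost is $o(M)$ if and only if every two blocks are seen together by some sensor. Our codes use anticommutation in an exterior algebra, and they require very high SNR.

**Index Terms.** Distributed functional compression, over-the-air computation, ReLU networks, interference alignment.

## I. Introduction

In many Internet of Things applications, several sensors each see part of a scene, and an edge router must evaluate a trained model on the whole scene. The sensors cannot talk to one another, and the model has far fewer outputs than inputs. Saidutta, Abdi and Fekri [1] proposed learning encoders and a decoder for this task, both over orthogonal AWGN channels and over the GMAC. They justify their architecture by the Kolmogorov–Arnold theorem, and remark that for general targets both channels need as many transmissions as there are input coordinates.

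We study the question behind that remark: "How many channel uses does it take to evaluate an arbitrary neural network on distributed data?" A ReLU network is affine on each of finitely many pieces, and the router can almost always identify the piece from a bounded number of bits. The difficulty is that no sensor knows the piece, so no sensor knows which linear combination of its readings is wanted. This appears to force everyone to send everything. We show that it does not.

### A. Related Work

**Distributed Functional Compression:** Over orthogonal links, computing a function is often as expensive as recovering its arguments [2], [3]. Our rank bounds are of this classical cut-set type. Superposition is known to help for linear and nomographic targets [4], [5]. Recent work gives sharp results for linear targets [6], [7] and for targets built from two additive statistics [8]. Karamchandani, Niesen and Diggavi [9] showed that superposition gives no gain for most pairs of a finite target and a channel. We know of no earlier bound below the input dimension that holds for all ReLU networks.

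**Alignment and Simultaneous Messages:** Our digit alphabets use the monomial construction of interference alignment [10], [11]. Sun [7] also combines such alphabets with a covering by shifts. Approximation by random subset sums is studied in [12].

Our algebraic subproblem resembles the addressing problem of communication complexity [13], [14], whose square-root counting argument underlies our converses. For $M$ one-bit records, the best published protocol we know uses about $M^{0.73}$ bits [15]. We attain the square root for long records. Long messages are also known to help in conditional disclosure of secrets [16]. The exterior-algebra operators we use are classical and appear, for example, in Koszul flattenings [17]. We have not seen them used for distributed computation.

### B. Contributions

All results concern the high-SNR, vanishing-outage cost of Definition 1.

1. For disjoint views, we find the exact orthogonal cost of every piecewise affine target. The GMAC removes the share of the cheapest sensor, up to an overhead of square-root order for fixed $N$ and $L$. For equal-size sensors and fully coupled targets, no code saves more than one share.
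2. For two sensors, we prove that a square-root overhead is necessary in the worst case.
3. For overlapping views, we characterize when the worst-case cost is sublinear. We find its exact order when the views are all sets of $v$ blocks.

*Notations:* $[n]=\{1,\dots,n\}$. Floors of vectors are taken coordinatewise.

## II. Functional Compression over Wireless Channels

The input $X=(X_1,\dots,X_B)$ consists of $B$ blocks. Block $b$ lies in an open box $\mathcal X_b\subseteq\mathbb R^{M_b}$, possibly unbounded. We assume that $X$ has a density that is positive almost everywhere on $\mathcal X=\prod_b\mathcal X_b$. The blocks may be dependent.

Node $n\in[N]$ observes the blocks in its *view* $\mathcal V_n\subseteq[B]$, and every block is in some view. The views are *disjoint* if $B=N\ge2$ and $\mathcal V_n=\{n\}$.

The router wants $\mathcal F(X)\in\mathbb R^L$. Let $\Omega$ be the open set of points near which $\mathcal F$ is affine. We call $\mathcal F$ *piecewise affine* if $\mathcal X\setminus\Omega$ is a null set. Every ReLU network has this property.

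Node $n$ applies a Borel encoder to its view and transmits $Y_n\in\mathbb R^{K_n}$, with $\mathbb E\|Y_n\|_2^2\le K_nP$. The router applies a Borel decoder $g_d$ to the received vector $\hat Y$. Each sample is encoded separately, and there is no feedback. The noise $Z\sim\mathcal N(0,I_K)$ is independent of $X$.

*1) Orthogonal AWGN channel:* $\hat Y=(Y_1,\dots,Y_N)+Z$, with $K=\sum_nK_n$.

*2) Gaussian MAC:* $\hat Y=\sum_nY_n+Z$, with $K=K_1=\dots=K_N$.

**Definition 1.** A pair $(K,\alpha)$ with $\alpha>0$ is *achievable* if, for fixed $K_1,\dots,K_N$, there is a code for each $P$ such that
$$\Pr\big(\|g_d(\hat Y)-\mathcal F(X)\|_\infty>P^{-\alpha/2}\big)\to0\qquad\text{as }P\to\infty .$$
We call this probability the *outage*. The *cost* of $\mathcal F$ is the infimum of $K/\alpha$ over achievable pairs. It is denoted by $\kappa_A$ for orthogonal channels and by $\kappa_G$ for the GMAC.

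Sending one real number has cost one, so the cost counts channel uses at the accuracy of uncoded transmission. Time division gives $\kappa_G\le\kappa_A$.

The count stated in [1] is correct if the encoders are fixed ReLU networks and recovery must be exact, even without noise.

**Proposition 1.** *Suppose that no node sees all blocks. There is a scalar ReLU network $\mathcal F$ with the following property. If $\mathcal F=\psi(\sum_n\phi_n)$ on $\mathcal X$, where each $\phi_n$ is a piecewise affine map from view $n$ to $\mathbb R^K$ and $\psi$ is arbitrary, then $K\ge\sum_bM_b$.*

The proof is in Appendix F. Our codes avoid this barrier by working on the digits of the readings.

## III. A Tale of Two Channels

### A. Disjoint views

Let $\mathcal S$ be a nonempty proper subset of $[N]$. Stack the Jacobians $\partial\mathcal F/\partial x_{\mathcal S}$ at finitely many points of $\Omega$ that share the same $x_{\mathcal S}$. Let $\rho_{\mathcal S}$ be the largest rank obtainable in this way, and write $\rho_n=\rho_{\{n\}}\le M_n$. Define
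$$\Delta(M,E)=\min_{S\in\{1,2,\dots\}}\big(\lceil M/S\rceil+ES\big)\le2\sqrt{EM}+E+1 .$$
For $M\ge1$, the inequality follows by taking $S=\lceil\sqrt{M/E}\,\rceil$.

**Theorem 1.** *Let the views be disjoint, let $\mathcal F$ be piecewise affine, and put $\rho=\min_n\rho_n$. Then*
$$\kappa_A=\sum_n\rho_n,\qquad\max_{\mathcal S}\rho_{\mathcal S}\le\kappa_G\le\sum_n\rho_n-\rho+\Delta\big(\rho,(N-1)L\big).$$

The overhead does not depend on the number of affine pieces. For two nodes, superposition replaces $\rho_1+\rho_2$ by $\max(\rho_1,\rho_2)$ for every such target, up to $\Delta(\rho,L)$.

When all $M_n=M$, call $\mathcal F$ *fully coupled* if $\rho_{\mathcal S}=|\mathcal S|M$ for every nonempty proper $\mathcal S$.

**Corollary 1.** *Let the views be disjoint, with all $M_n=M$. Every piecewise affine target satisfies*
$$\kappa_G\le(N-1)M+\Delta\big(M,(N-1)L\big).$$
*Every fully coupled target satisfies $\kappa_A=NM$ and $\kappa_G\ge(N-1)M$. On $\mathcal X=\mathbb R^{NM}$, a ReLU network with one hidden layer of width at least $NM$ is fully coupled for almost every choice of parameters.*

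Both statements are proved in Appendix C.

### B. The square-root overhead

The cut-set bound for two nodes never exceeds $M$. The next theorem shows that it cannot always be attained.

**Theorem 2.** *Consider two disjoint views with $M_1=M_2=M\ge L$. Some ReLU network with $L$ outputs has*
$$\kappa_G\ge M+\tfrac25\sqrt{LM}.$$
*Hence the worst-case GMAC cost lies between $M+\frac25\sqrt{LM}$ and $M+4\sqrt{LM}$.*

The proof, which allows arbitrary nonlinear encoders, is in Appendix D.

### C. Overlapping views

The experiments in [1] include sensors whose image patches overlap. Enough overlap changes the order of the cost, even on orthogonal channels.

**Theorem 3.** *Let $B\ge3$, let all blocks have dimension $M$, and let $2\le v\le B-1$.*

*(a) If every set of $v$ blocks is contained in a view, then every piecewise affine target has*
$$\kappa_G\le\kappa_A\le2^{B-2}BL\,\lceil M^{1/(B-1)}\rceil^{B-v}.$$

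*(b) If no view has more than $v$ blocks, then some scalar ReLU network has*
$$\kappa_G\ge\binom{B-1}{v-1}^{-1}\lfloor M^{1/(B-1)}\rfloor^{B-v}.$$

*(c) If some two blocks lie in no common view, then some scalar ReLU network has $\kappa_G\ge M$.*

The proof is in Appendix E.

**Remark 1.** Fix $B$, $L$ and the views. On either channel, the worst-case cost is $o(M)$ exactly when every two blocks share a view. If the views are all sets of $v$ blocks, it is $\Theta(M^{(B-v)/(B-1)})$, whereas the encoders of Proposition 1 need $BM$ dimensions. In particular, three nodes that each miss a different third of the input have worst-case cost $\Theta(\sqrt M)$.

## IV. Distributed Encoding

### A. Three-stage encoding

We first reduce the problem to linear algebra. A *table* with dimensions $m_1,\dots,m_B$ is a family of matrices $A_b(i)\in\mathbb R^{L\times m_b}$, indexed by $i=(i_1,\dots,i_B)\in\mathbb Z_J^B$ for some $J$. A *packet* is a vector in $\mathbb R^k$, where we may choose $k$ after seeing the table.

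Block $b$ carries a *state* $i_b$ and a column $u_b$ of $m_b$ packets. The router knows $i$ and wants the $L$ packets
$$\sum_bA_b(i)\,u_b. \tag{1}$$

In a *linear scheme of cost $c$*, each node forms $c$ packets by a real linear map of the packets in its view. The map may depend only on the states in that view. The router must recover (1) from $i$ and the sum of the nodes' outputs. The scheme is *orthogonal with costs $c_n$* if node $n$ uses only its own $c_n$ of the positions.

A linear scheme becomes a code in three stages.

*1) Stage 1:* Each block is located in a fixed fine grid. Its grid cube is its state.

*2) Stage 2:* The position within the cube is expanded in digits. These are grouped into packets and passed through the linear scheme.

*3) Stage 3:* The results are packed into integers that the channel adds without carries.

**Lemma 1.** *Let $\mathcal F$ be piecewise affine. Take $m_b=M_b$ or, if the views are disjoint, $m_b=\rho_b$. If every table with these dimensions has a linear scheme of cost $c$, then every $(K,\alpha)$ with $K>c\alpha$ is achievable on the GMAC, so $\kappa_G\le c$. If every such table has an orthogonal scheme with the same costs $c_n$, then $\kappa_A\le\sum_nc_n$.*

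The proof is in Appendix A. It needs no arithmetic assumption on the weights of $\mathcal F$.

### B. Alignment by anticommutation

We identify the packet space with the exterior algebra $\Lambda W$ of a finite-dimensional real vector space $W$. We use four kinds of operators on it:

- For $a\in W$, let $\varepsilon(a)$ be exterior multiplication by $a$.
- For $\beta\in W^*$, let $\iota(\beta)$ be contraction by $\beta$.
- For a linear map $R$ of $W$, let $\hat R$ be its extension to $\Lambda W$ as an algebra homomorphism.
- Let $\dot R$ be the extension of $R$ as a derivation.

They satisfy the standard identities
$$\iota(\beta)\varepsilon(a)+\varepsilon(a)\iota(\beta)=\beta(a)I, \tag{2}$$
$$\hat R\,\varepsilon(a)=\varepsilon(Ra)\hat R,\qquad\dot R\,\varepsilon(a)-\varepsilon(a)\dot R=\varepsilon(Ra). \tag{3}$$

Identity (2) drives both constructions. Suppose that one node knows $a$ and another knows $\beta$. Neither knows the coefficient $\beta(a)$. In each product on the left, however, a node can apply the right factor and the router can apply the left factor.

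*1) Gaussian MAC:* Superposition makes the nodes' data agree up to transformations that the router knows.

**Lemma 2.** *For disjoint views, every table with all dimensions equal to $m$ has a linear scheme of cost $(N-1)m+\Delta(m,(N-1)L)$.*

*Proof.* Put $E=(N-1)L$. Choose $S$ attaining $\Delta(m,E)$, and let $T=\lceil m/S\rceil$. Let $W$ have basis $e(s,j_1,\dots,j_{N-1})$, with $s\in[S]$ and $j_n\in\mathbb Z_J$. Put $R_1=I$. For $2\le n\le N-1$, let $R_n$ permute the basis by adding $i_n$ to $j_n$. Node $n$ knows $R_n$.

For each $n<N$, nodes $n$ and $n+1$ share $m$ positions and deliver
$$d_n=u_{n+1}-\hat R_nu_n,$$
where $\hat R_n$ acts on each packet. Define $G_1=I$ and $z_1=0$, and then $G_{n+1}=R_nG_n$ and $z_{n+1}=d_n+\hat R_nz_n$. By induction,
$$u_n=\hat G_nu_1+z_n .$$
The router knows every $G_n$ and $z_n$. Since $G_1=G_2=I$, the demand (1) equals
$$\sum_nA_n(i)z_n+\big(A_1(i)+A_2(i)\big)u_1+\sum_{n=3}^N\hat G_n\big(A_n(i)u_1\big).$$
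It therefore suffices to deliver $E$ scalar linear combinations of the packets of $u_1$.

Pad $u_1$ with zeros and arrange it as an $S\times T$ array $(w_{s,t})$. Arrange $u_N$ and $z_N$ in the same way. Write the required combinations as $\sum_{s,t}r_{l,s,t}(i)\,w_{s,t}$, for $l\in[E]$.

Node 1 knows the vectors $a_s=e(s,i_1,0,\dots,0)$. Node $N$ knows the functionals defined by
$$\beta_{l,t}\big(e(s,j_1,\dots,j_{N-1})\big)=r_{l,s,t}(j_1,\dots,j_{N-1},i_N).$$
With $G=G_N$, we have $Ga_s=e(s,i_1,\dots,i_{N-1})$, and hence $\beta_{l,t}(Ga_s)=r_{l,s,t}(i)$.

In new positions, node 1 sends the $T$ packets
$$p_t=\sum_s\varepsilon(a_s)w_{s,t}.$$
In further positions, node $N$ sends the $ES$ packets $\sum_t\iota(\beta_{l,t})u_{N,s,t}$. The router subtracts the contribution of $z_N$ from these and obtains
$$q_{l,s}=\sum_t\iota(\beta_{l,t})\hat Gw_{s,t}.$$
By (3) and then (2),
$$\begin{aligned}\sum_t\iota(\beta_{l,t})\hat Gp_t+\sum_s\varepsilon(Ga_s)q_{l,s}&=\sum_{s,t}\big[\iota(\beta_{l,t})\varepsilon(Ga_s)+\varepsilon(Ga_s)\iota(\beta_{l,t})\big]\hat Gw_{s,t}\\&=\hat G\sum_{s,t}r_{l,s,t}(i)\,w_{s,t}.\end{aligned}$$
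The router computes the left side and inverts $\hat G$. The total cost is $(N-1)m+T+ES$. ∎

*2) Orthogonal AWGN channel with overlapping views:* Here the nodes already share data, and we use an identity with more factors.

**Lemma 3.** *Under the hypotheses of Theorem 3(a), every table with all dimensions $M$ has an orthogonal scheme of total cost $2^{B-2}BLS^{B-v}$, where $S=\lceil M^{1/(B-1)}\rceil$. The individual costs do not depend on the table.*

*Proof.* We deliver each of the $BL$ packets $(A_b(i)u_b)_l$ separately. Relabel so that $b=B$, and put $q=B-1$. Pad $u_B$ with zeros and index its packets as $w_s$, with $s\in[S]^q$. Put $j_p=(i_p,s_p)$. The coefficient of $w_s$ is a number $r(j_1,\dots,j_q)$, which may also depend on $i_B$.

Let $W$ have a basis vector $e_\omega$ for each word $\omega$ of length between $1$ and $q-1$ over the alphabet $\mathbb Z_J\times[S]$. Define the following operators.

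- $\Gamma_1=\varepsilon(e_{j_1})$.
- For $1<p<q$, $\Gamma_p=\dot R$, where $R$ appends $j_p$ to words of length $p-1$ and annihilates the other basis vectors.
- $\Gamma_q=\iota(\beta)$, where $\beta(e_\omega)=r(\omega,j_q)$ for words of length $q-1$, and $\beta(e_\omega)=0$ otherwise.

Each $\Gamma_p$ depends only on $j_p$ and $i_B$. Put $C_1=\Gamma_1$, and $C_p=\Gamma_pC_{p-1}-C_{p-1}\Gamma_p$ for $1<p<q$. By (3), $C_p=\varepsilon(e_{j_1\cdots j_p})$. Then (2) gives
$$r(j_1,\dots,j_q)I=\Gamma_qC_{q-1}+C_{q-1}\Gamma_q=\sum_\sigma\pm\,\Gamma_{\sigma(1)}\cdots\Gamma_{\sigma(q)}. \tag{4}$$
The sum runs over $2^{q-1}$ fixed permutations of $[q]$, with fixed signs.

For each $\sigma$, choose a node that sees block $B$ and the $v-1$ blocks $\sigma(B-v+1),\dots,\sigma(q)$. For each of the $S^{B-v}$ values of $(s_{\sigma(1)},\dots,s_{\sigma(B-v)})$, this node sends
$$\sum_{s_{\sigma(B-v+1)},\dots,s_{\sigma(q)}}\Gamma_{\sigma(B-v+1)}\cdots\Gamma_{\sigma(q)}\,w_s .$$
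The router applies the remaining factors and the sign, and adds the results. By (4), it obtains $\sum_sr(j_1,\dots,j_q)w_s$. ∎

## V. Examples

Table I evaluates our bounds at the dimensions used in [1]: a $32\times32\times3$ input and $L=10$ real outputs. The entries are high-SNR costs in the worst case over ReLU networks, not simulation results.

**Table I.** Worst-case cost for disjoint views.

| Views | Orthogonal | GMAC, at least | GMAC, at most |
|---|---|---|---|
| Two halves | 3072 | 1585 | 1784 |
| Three color planes | 3072 | 2048 | 2335 |
| Four quadrants | 3072 | 2304 | 2608 |

If three nodes instead observe the three pairs of color planes, Theorem 3 computes any scalar ReLU network of the 3072 inputs at cost at most 192.

## VI. Conclusion

At high SNR and vanishing outage, superposition helps even when a piecewise affine target has no additive structure. For fully coupled targets and large $M$, it saves the cost of one sensor to first order. For two sensors, the worst-case remainder has order $\sqrt{LM}$. Views that cover all pairs of blocks make the cost sublinear.

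The results have three limitations. The packet length is exponential in the number of states, so the codes are not practical. The outage criterion lets us discard grid cells that meet a boundary between pieces, and we make no claim about mean squared error. Finally, we have proved that the square-root overhead is necessary only for two sensors.

## Appendix

### A. Proof of Lemma 1

We first show that any finite set of reals can serve as a digit set with negligible redundancy.

**Lemma 4.** *Let $\mathcal A\subset\mathbb R$ be finite, with $|\mathcal A|\ge2$. For $h\ge1$, put $\delta=|\mathcal A|^{-h}$. There are $\theta\in[0,1]^h$ and a set $\mathcal T$ of $O_{\mathcal A}(h^2)$ reals such that every $\xi\in[0,1]$ is within $\delta$ of $\tau+\theta\cdot a$, for some $\tau\in\mathcal T$ and $a\in\mathcal A^h$.*

*Proof.* Let $\gamma$ be the smallest gap in $\mathcal A$, and draw $\theta$ uniformly. For $a\ne a'$, condition on all coordinates of $\theta$ except one where $a$ and $a'$ differ. This gives $\Pr(|\theta\cdot(a-a')|<\delta)\le2\delta/\gamma$.

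Hence, for some $\theta$, at most $(1+2/\gamma)/\delta$ ordered pairs $(a,a')$ have the same value of $\lfloor\theta\cdot a/\delta\rfloor$. By the Cauchy–Schwarz inequality, the set $\mathcal D$ of these values has size at least $\delta^{-1}/(1+2/\gamma)$. It lies in $[-Ch/\delta,Ch/\delta]$ for a constant $C$ depending on $\mathcal A$.

Let $z$ be a uniform integer in $[-(Ch+1)/\delta,(Ch+1)/\delta]$. Any given integer in $[0,1/\delta]$ belongs to $z+\mathcal D$ with probability at least a positive constant times $1/h$. Since $\log(1/\delta)=O(h)$, a union bound shows that some $O(h^2)$ shifts cover all these integers. If $\lfloor\xi/\delta\rfloor=z+\lfloor\theta\cdot a/\delta\rfloor$, take $\tau=z\delta$. ∎

*Proof of Lemma 1.* Fix $\eta>0$ with $c\alpha(1+\eta)^2<K$. For each $\epsilon>0$, we construct codes with outage at most $\epsilon+o(1)$. Letting $\epsilon$ decrease slowly with $P$ then proves achievability.

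**Stage 1.** Take the open dyadic cubes of side $2^{-r}$ inside $[-r,r]^{M_b}$. The state $i_b$ names the cube containing $x_b$, with one extra state for all remaining points. Add unused states so that every block has $J$ states.

Call a product of cubes a *good cell* if it lies in $\Omega$. The target is affine on each good cell, because the cell is connected. Almost every point lies in a good cell for all large $r$. Fix $r$ so that the good cells have probability at least $1-\epsilon$.

On each cube we choose $m_b$ affine features $\xi_b(x_b)\in[0,1]^{m_b}$ such that
$$\mathcal F(x)=f(i)+\sum_bA_b(i)\,\xi_b(x_b)\qquad\text{on every good cell }i. \tag{5}$$
If $m_b=M_b$, use rescaled coordinates. If $m_b=\rho_b$, consider the rows of $\partial\mathcal F/\partial x_b$ on all good cells that use the cube. These cells contain points with a common $x_b$, so the rows span a space of dimension at most $\rho_b$. Choose features whose linear parts span it.

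Set $A_b(i)=0$ for all other $i$, and $\xi_b=0$ in the extra state. Fix a linear scheme for this table, with packet length $k$.

**Stage 2.** Let $\lambda_1,\dots,\lambda_p$ be the entries of all its encoding matrices. Let $\mathcal G_t\subset\mathbb R$ be the additive group generated by the monomials of degree at most $t$ in these numbers. It is free abelian of rank $d_t$, where $1\le d_t\le(t+1)^p$. Since this growth is polynomial, we can fix $t$ with $d_{t+1}\le(1+\eta)d_t$. Fix bases of $\mathcal G_t$ and $\mathcal G_{t+1}$.

Let $\mathcal A$ consist of the $Q^{d_t}$ elements of $\mathcal G_t$ with coordinates in $\{0,\dots,Q-1\}$. If all input entries lie in $\mathcal A$, every output entry of a node lies in $\mathcal G_{t+1}$. Its coordinates are at most $C_0Q$ in absolute value, for an integer $C_0\ge1$ independent of $Q$. Fix $Q\ge2$ so large that
$$Q':=2NC_0Q+1\le Q^{1+\eta}.$$

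Let $h$ be a multiple of $k$. Expand every feature by Lemma 4, using the same $\theta$ and a fixed Borel rule, so that nodes sharing a block obtain the same digits. Run the linear scheme $h/k$ times, on consecutive groups of $k$ digits. Each node produces $ch$ elements of $\mathcal G_{t+1}$, that is, $chd_{t+1}$ integers.

For each block, one node that sees it also appends its state and the indices of its shifts $\tau$. This takes $O(\log h)$ bits, placed in positions where the other nodes put zero.

**Stage 3.** Split the positions into $K$ lists of length $n_0=\lceil(chd_{t+1}+O(\log h))/K\rceil$. A list $(y_0,y_1,\dots)$ is sent in one channel use as $h\sum_jy_j(Q')^j$. The router divides by $h$ and rounds, which removes the noise with probability tending to one as $h\to\infty$. Each positionwise sum has absolute value at most $(Q'-1)/2$, so the balanced base-$Q'$ expansion reveals all these sums.

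The router now knows the states and the shifts. It also knows $\sum_bA_b(i)a_{b,g}$ for each $g\in[h]$, where $a_{b,g}$ is the column of $g$th digits of $\xi_b$. It weights these sums by $\theta_g$ and adds the contributions of the shifts and of $f(i)$. By (5), its error on a good cell is at most $C_1\delta$, where $\delta=Q^{-hd_t}$ and $C_1\ge1$ does not depend on $h$.

Choose the least multiple $h$ of $k$ with $C_1\delta\le P^{-\alpha/2}$. The logarithm of each transmitted amplitude is at most
$$\log h+n_0\log Q'\le\frac{c(1+\eta)^2}{K}\log\frac1\delta+O(\log h)=\frac{c\alpha(1+\eta)^2}{2K}\log P+O(\log\log P).$$
This is below $\frac12\log P$ for large $P$, so the power constraint holds.

For an orthogonal scheme, apply Stage 3 separately at each node, with an integer $\alpha$ and $K_n=c_n\alpha+1$. Choose $\eta$ so that $c_n\alpha(1+\eta)^2<K_n$ for all $n$. Then $K/\alpha\to\sum_nc_n$ as $\alpha\to\infty$. ∎

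### B. Tools for the lower bounds

**Prescribing pieces.** Affine maps on finitely many disjoint compact boxes extend to one ReLU network. Indeed, let $a$ be a scalar affine function on such a box, and let $d$ be the $\ell_\infty$ distance to the box. The ReLU network
$$\max\{0,\min(a,C)-C'd\}-\max\{0,\min(-a,C)-C'd\}$$
equals $a$ on the box when $C$ is large. It vanishes on the other boxes when $C'$ is then large. Sum these networks in each output coordinate. We may therefore choose disjoint closed cubes in each $\mathcal X_b$ and prescribe the target freely on their products.

**Discretizing a code.** Fix an achievable pair $(K,\alpha)$. Put $\kappa=K/\alpha$, $\delta=P^{-\alpha/2}$ and $\ell=\log(1/\delta)$. Replace every transmitted vector of norm above $\sqrt P\log P$ by zero. By Markov's inequality, the outage still vanishes. It also vanishes when the input is uniform on any fixed product of cubes in $\mathcal X$, because that law is absolutely continuous with respect to the source law.

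Each argument below uses finitely many independent vectors, each uniform on a cube in some $\mathcal X_b$. A *test* selects one vector for each block, such that $\mathcal F$ is affine on the product of their cubes. We call $\bar Y_n=\lfloor Y_n\rfloor$ the *signal* of node $n$, and write $\langle U\rangle=\lfloor U/\delta\rfloor$.

Only finitely many discrete variables occur in each argument, and each takes $e^{O(\ell)}$ values. Pass to a sequence $P\to\infty$ along which all their joint entropies divided by $\ell$ converge. Denote the limiting entropies and mutual informations by $\mathsf H$ and $\mathsf I$. They obey the Shannon inequalities.

**Lemma 5.**

*(i) In every test, $\mathsf H(\langle\mathcal F(X)\rangle\mid\bar Y)=0$. Here $\bar Y=\sum_n\bar Y_n$ on the GMAC, and $\bar Y=(\bar Y_1,\dots,\bar Y_N)$ on orthogonal channels.*

*(ii) On the GMAC, any fixed signed sum of signals has $\mathsf H\le\kappa$. On orthogonal channels, $\mathsf H(\bar Y_n)\le K_n/\alpha$.*

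*(iii) If $U\in\mathbb R^d$ is a surjective affine image of the uniform vectors, then $\mathsf H(\langle U\rangle)=d$. If $U'$ is a fixed affine function of a bounded vector $U$, then $\mathsf H(\langle U'\rangle\mid\langle U\rangle)=0$.*

*(iv) Let the views be disjoint. Suppose that several tests share $X_{\mathcal S}$, and that their stacked Jacobians in $x_{\mathcal S}$ have rank $r$. Then $\mathsf H(\sum_{n\in\mathcal S}\bar Y_n)\ge r$ on the GMAC. The same holds on orthogonal channels if $|\mathcal S|=1$.*

*Proof.* (i) Outside the outage event, $\hat Y$ confines $\langle\mathcal F(X)\rangle$ to $3^L$ values. Fano's inequality gives $H(\langle\mathcal F(X)\rangle\mid\hat Y)=o(\ell)$. Also, $\hat Y-\bar Y$ is $Z$ plus a function of $X$ with entries in $[0,N]$. Hence $I(X;\hat Y\mid\bar Y)\le\frac K2\log(1+N^2)$. The sum of these two bounds is at least $H(\langle\mathcal F(X)\rangle\mid\bar Y)$.

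(ii) Each coordinate takes $O(\sqrt P\log P)$ values.

(iii) In the first case, $U$ has bounded support and bounded density. In the second, $\langle U\rangle$ leaves boundedly many choices for $\langle U'\rangle$.

(iv) Apply $r$ independent rows of the stacked Jacobian to $X_{\mathcal S}$, and call the result $U$. It is an affine function of the test outputs and of the vectors used outside $\mathcal S$. Let $O$ collect the quantized vectors and the signals outside $\mathcal S$ in all these tests. Then $O$ is independent of $U$. By (i) and (iii), $\mathsf H(\langle U\rangle\mid O,\sum_{n\in\mathcal S}\bar Y_n)=0$. Thus $r=\mathsf H(\langle U\rangle\mid O)\le\mathsf H(\sum_{n\in\mathcal S}\bar Y_n)$. ∎

### C. Proof of Theorem 1 and Corollary 1

Sending all packets separately is an orthogonal scheme, so Lemma 1 gives $\kappa_A\le\sum_n\rho_n$.

On the GMAC, node $n$ sends all but its first $\rho$ packets separately. Lemma 2 handles the remaining packets. The total cost is
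$$\sum_n(\rho_n-\rho)+(N-1)\rho+\Delta\big(\rho,(N-1)L\big),$$
and Lemma 1 gives the upper bound on $\kappa_G$.

For the lower bounds, take finitely many points that attain $\rho_{\mathcal S}$. Since $\Omega$ is open, small cubes around their blocks give tests as in Lemma 5(iv). Together with Lemma 5(ii), this yields $K/\alpha\ge\rho_{\mathcal S}$ on the GMAC, and $K_n/\alpha\ge\rho_n$ on orthogonal channels. Theorem 1 follows.

The bounds in Corollary 1 follow because $\sum_n\rho_n-\rho\le(N-1)M$ and $\Delta$ is nondecreasing in its first argument.

For the last assertion, write $\mathcal F(x)=c_0+\sum_hc_h\max(0,w_h\cdot x+\theta_h)$. For almost all parameters, the $c_h$ are nonzero, the neurons have distinct hyperplanes, and the $w_h$ have no zero entries and span $\mathbb R^{NM}$.

Fix a coordinate outside the blocks in $\mathcal S$. Almost every line in that direction crosses all the hyperplanes at distinct points. Along the line $x_{\mathcal S}$ is constant, and at crossing $h$ the Jacobian in $x_{\mathcal S}$ changes by $\pm c_hw_{h,\mathcal S}^{\mathsf T}$. The row space of the stacked Jacobians therefore contains every $w_{h,\mathcal S}^{\mathsf T}$. Hence $\rho_{\mathcal S}=|\mathcal S|M$. ∎

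### D. Proof of Theorem 2

Let $s=\lfloor\sqrt{M/L}\rfloor\ge1$. Give node 1 a cube for each list $i=(I_1,\dots,I_s)$ of $L$-element subsets of $[M]$. Give node 2 cubes indexed by $j\in[s+M]$. On the product of cubes $i$ and $j$, prescribe
$$\mathcal F(x_1,x_2)=\begin{cases}(x_2)_{I_j},&j\le s,\\(x_{1,j-s},0,\dots,0),&j>s.\end{cases}$$

Fix an achievable pair on the GMAC, and draw independent uniform vectors in all the cubes. Let $A_i$ be the signal of node 1 in cube $i$. For $j\le s$, let $V_j$ be the vector of node 2 in cube $j$, and let $C_j$ be its signal. By Lemma 5(iv),
$$\mathsf H(A_i)\ge M,\qquad\mathsf H(C_j)\ge M .$$
Put $\mu=\kappa-M\ge0$ and $D=(C_2-C_1,\dots,C_s-C_1)$.

**The differences reveal little about any one $V_j$.** By Lemma 5(ii), $\mathsf H(D)\le(s-1)\kappa$. Given $C_j$, the vector $D$ is equivalent to the other $s-1$ signals. These are independent of each other and of $V_j$, so $\mathsf H(D\mid C_j,\langle V_j\rangle)\ge(s-1)M$. Thus $\mathsf I(D;\langle V_j\rangle)\le(s-1)\mu$, and
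$$\mathsf H(\langle V_j\rangle\mid D)\ge M-(s-1)\mu. \tag{6}$$

**The differences nearly determine any list of outputs.** Fix $i=(I_1,\dots,I_s)$. Put $O_j=\langle(V_j)_{I_j}\rangle$ and $O=(O_1,\dots,O_s)$. The pair $(A_i+C_1,D)$ determines every $A_i+C_j$. By Lemma 5(i), $\mathsf H(O\mid A_i+C_1,D)=0$. Since $A_i$ is independent of $(O,D,C_1)$,
$$\mathsf H(O\mid D)\le\mathsf I(A_i+C_1;O,D,C_1)=\mathsf H(A_i+C_1)-\mathsf H(A_i)\le\mu. \tag{7}$$

**Choosing the list.** The vector $D$ does not depend on $i$, so we may choose $I_1,\dots,I_s$ in turn. Every partial list extends to a full one. Hence (7) gives $\mathsf H(O_1,\dots,O_{j-1}\mid D)\le\mu$, and (6) gives
$$\mathsf H(\langle V_j\rangle\mid D,O_1,\dots,O_{j-1})\ge M-s\mu .$$
Han's inequality [18, Sec. 17.6] states that the average entropy of $L$ out of $M$ variables is at least $L/M$ times their joint entropy. Applying it conditionally, we can choose $I_j$ with
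$$\mathsf H(O_j\mid D,O_1,\dots,O_{j-1})\ge\frac LM(M-s\mu).$$
Summing over $j$ and using (7) gives $\mu\ge sL(1-s\mu/M)$. With $\beta=s\sqrt{L/M}\in(\frac12,1]$, this rearranges to
$$\mu\ge\frac{\beta}{1+\beta^2}\sqrt{LM}\ge\frac25\sqrt{LM}.$$

The upper bound follows from Corollary 1, because $\Delta(M,L)\le4\sqrt{LM}$ when $L\le M$. ∎

### E. Proof of Theorem 3

Part (a) follows from Lemmas 1 and 3.

For (b), put $J=\lfloor M^{1/(B-1)}\rfloor$ and fix an injection $m:[J]^{B-1}\to[M]$. Give each block $b<B$ a family of $J$ cubes, and give block $B$ one cube. Prescribe $\mathcal F(x)=x_{B,m(i)}$ on the product indexed by $i$. Independent uniform vectors in these cubes define $J^{B-1}$ tests, all sharing $X_B$.

Assign each node that sees block $B$ to a $(v-1)$-element subset of $[B-1]$ containing the rest of its view. Add the signals of the nodes assigned to the same subset. Across all tests, at most $\binom{B-1}{v-1}J^{v-1}$ such sums occur, and each has $\mathsf H\le\kappa$.

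The signals of the remaining nodes are jointly independent of $X_B$. Given them, the $J^{B-1}$ requested coordinates of $\langle X_B\rangle$ have $\mathsf H=J^{B-1}$. Given the sums as well, they have $\mathsf H=0$ by Lemma 5(i). Therefore
$$J^{B-1}\le\binom{B-1}{v-1}J^{v-1}\kappa .$$

For (c), suppose that blocks $1$ and $B$ share no view. Give block 1 a family of $M$ cubes, and every other block one cube. Prescribe $\mathcal F(x)=x_{B,m}$ on the $m$th product. The signals of the nodes that see block $B$ have the same sum in all $M$ tests. All other signals are jointly independent of $X_B$. The same argument gives $M\le\kappa$. ∎

### F. Proof of Proposition 1

Put $D=\sum_bM_b$ and $J=ND^2$. Choose $J$ disjoint cubes for each block. By Appendix B, the gradients of a scalar ReLU network on the $J^B$ products can be any point of $\mathbb R^{DJ^B}$.

Suppose that $\mathcal F=\psi(\sum_n\phi_n)$ with $K<D$. Choose an independent uniform point in each cube, and let $x(i)$ be the resulting point of the $i$th product. Almost surely, $\mathcal F$ and all the $\phi_n$ are affine near every $x(i)$. Since $\mathcal F$ is constant on the fibers of $\sum_n\phi_n$, there are row vectors $\gamma(i)\in\mathbb R^K$ with
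$$\frac{\partial\mathcal F}{\partial x}\big(x(i)\big)=\gamma(i)\sum_n\frac{\partial\phi_n}{\partial x}\big(x(i)\big).$$

The $K\times D$ Jacobian of $\phi_n$ at $x(i)$ depends only on the indices $i_b$ with $b\in\mathcal V_n$. These take at most $J^{B-1}$ values. The family of gradients thus lies in the image of a fixed polynomial map of at most
$$KJ^B+NKDJ^{B-1}<DJ^B$$
real parameters. This image is a null set. Any family of gradients outside these null sets, for all $K<D$, gives the required network. ∎
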